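# Quantile Regression for Partially Linear Varying Coefficient Spatial Autoregressive Models under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Li and Tian (2016) modelled one quantile of each response, given all other responses, by a spatial lag and a partially linear varying coefficient term. This paper shows that their restriction supports inference from a single cross-section with no mixing, Markov, stationarity or stability assumption. Apart from a rank condition, the joint distribution is restricted only through moments and one-unit conditional densities. The weight matrix may be dense, and sample averages need not converge. Ordinary B-spline quantile regression attains the convergence exponents of independent data, and the exact rates when the responses are bounded. An explicit studentization gives normal and chi-square limits, and the resulting tests remain valid if the variance degenerates. For nonnegative spillovers, a finite-sample inequality holds on every network under the quantile restriction alone. A large family of non-Gaussian, non-mixing fields satisfying the model is also constructed.

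## 1 Introduction

A spatial data set is one draw from a high-dimensional distribution, so inference usually rests on an assumption that makes distant units nearly independent. Spatial quantile regression is no exception. Hallin, Lu and Yu (2009) studied local linear estimation for mixing random fields. Lu, Tang and Cheng (2014) treated functional coefficients under mixing. Su and Yang (2011) and Xu et al. (2024) developed instrumental variable methods for stable spatial and network autoregressions driven by independent innovations.

Dai, Li and Tian (2016) instead restricted the quantile of each response given all the others, with the aim of estimating and testing without specifying an error distribution. Similar restrictions underlie quantile graphical models, where independent replications are available (Ali, Kolter and Tibshirani, 2016; Belloni, Chen and Chernozhukov, 2016). However, the theory of Dai, Li and Tian assumes independent responses, and the conditional quantiles of independent responses cannot depend on one another. Nor does weak dependence follow from the model. It fixes only one quantile of each conditional distribution, and it contains fields in which every pair of units is strongly dependent (Section 5).

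In this paper, we show that no weak dependence assumption is needed. We obtain convergence rates, a pivotal limit distribution and valid rank score tests. The spillover is not required to lie in $(-1,1)$, and no instruments or distances between units are used. The number of knots may grow almost as fast as $n^{1/3}$.

The closest earlier work concerns pseudo-likelihood (Besag, 1974). Guyon and Künsch (1992) and Comets and Janžura (1998) showed that conditional centering yields central limit theorems without mixing for finite-range interactions. Chatterjee (2007b) proved consistency for spin glasses at all temperatures. Deb (2025) obtained pivotal limits for dense interactions when conditional means depend smoothly on the other coordinates. Our studentization follows this line of work, and Lemma A.2 adapts the argument of Chatterjee (2007a).

The estimation results in those papers use a fully specified conditional distribution and a smooth score. Here the score is discontinuous and its dimension grows. Its conditional mean away from the true parameter is also an unknown, nonlocal function of the whole field. We therefore linearize the score around a random kernel matrix and prove that no single response has much influence on this matrix.

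Section 2 states the model. Section 3 gives the estimator and its asymptotic theory, and Section 4 gives the tests. Section 5 contains examples and Section 6 concludes. All proofs are in the Appendix.

## 2 The Models

Let $y=(y_1,\dots,y_n)^\top$ be a random vector. The covariates $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$, $U_i\in[0,1]$ and the weight matrix $W=(w_{ij})$ are nonrandom, with $w_{ii}=0$. Write $d_i=\sum_jw_{ij}y_j$ and

$$y_i=\rho d_i+\mu_i+\varepsilon_i,\qquad \mu_i=X_i^\top\beta+Z_i^\top\gamma(U_i).\tag{2.1}$$

Let $\mathcal F_{-i}=\sigma(y_j:j\ne i)$. For one fixed $\tau\in(0,1)$, the model is

$$P(\varepsilon_i\le0\mid\mathcal F_{-i})=\tau,\qquad i=1,\dots,n.\tag{2.2}$$

This is the restriction imposed in equation (2.3) of Dai, Li and Tian (2016). It differs from the simultaneous model used in their simulations, where the $\varepsilon_i$ are independent. Remark 2 treats that model.

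The distribution, design and parameters may all change with $n$. Positive constants $c,C$ do not depend on $n$. We write $\|\cdot\|$ for Euclidean and operator norms. We write $Y\prec B$ if, for all $\epsilon,D>0$, we have $P(|Y|>n^\epsilon B)\le n^{-D}$ for large $n$, uniformly over any indices involved.

## 3 The proposed method

### 3.1 Quantile regression estimator

Let $\pi(u)$ be the normalized B-spline basis of a fixed order on $k$ knot intervals of comparable length. Approximate $\gamma_l(u)$ by $\pi(u)^\top\theta_l$, and put

$$V_i=\big(d_i,\ X_i^\top,\ \sqrt k\,\{Z_i\otimes\pi(U_i)\}^\top\big)^\top,\qquad \vartheta=\big(\rho,\ \beta^\top,\ \theta_1^\top/\sqrt k,\dots,\theta_q^\top/\sqrt k\big)^\top .$$

Let $\psi(x)=\tau-1\{x\le0\}$ and $\ell_\tau(x)=x\psi(x)$. Let $\kappa$ be a Lipschitz probability density supported on $[-1,1]$, with distribution function $\Psi$. Set $h=n^{-1/6}$, $b=\sqrt h$ and $\kappa_h(x)=\kappa(x/h)/h$. The target is $L^\top\vartheta$, where $L$ is nonrandom and has a fixed number $s$ of orthonormal columns.

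- **Step 1.** Let $\hat\vartheta$ be any minimizer of $\sum_i\ell_\tau(y_i-V_i^\top\vartheta')$. Let $\hat\varepsilon_i$ be the residuals and $\hat\psi_i=\psi(\hat\varepsilon_i)$.

- **Step 2.** With $e_1$ the first coordinate vector, compute

$$\hat H=\frac1n\sum_i\kappa_h(\hat\varepsilon_i)V_iV_i^\top,\qquad \hat D_{ji}=\Psi\Big(\frac{\hat\varepsilon_j}{b}\Big)-\Psi\Big(\frac{\hat\varepsilon_j+\hat\rho w_{ji}y_i}{b}\Big),$$

$$\hat\Sigma=\frac1n\sum_i\hat\psi_iV_i\Big[\hat\psi_iV_i+\sum_{j\ne i}\big\{\hat D_{ji}(V_j-w_{ji}y_ie_1)+\hat\psi_jw_{ji}y_ie_1\big\}\Big]^\top.\tag{3.1}$$

- **Step 3.** Let $\hat\Omega$ be the symmetric part of $L^\top\hat H^{-1}\hat\Sigma\hat H^{-1}L$. Obtain $\hat\Omega_+$ by replacing each eigenvalue $\lambda$ with $\max(|\lambda|,1/\log n)$.

*Remark 1.* The matrix $\hat H$ is the kernel estimator of Powell (1991). The inner sum in (3.1) is a smoothed version of the change in the other units' scores when $y_i$ is set to zero. It cannot be omitted (Example 3).

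### 3.2 Asymptotic theory

**Assumption 1**

(i) The absolute row and column sums of $W$ are bounded, as are $\rho,\beta,\gamma,X_i$ and $Z_i$.

(ii) Given $\mathcal F_{-i}$, $\varepsilon_i$ has a density bounded by $C$. On $[-c,c]$ this density is at least $c$ and is $C$-Lipschitz.

(iii) $\sup_{n,i}E|y_i|^t<\infty$ for every $t>0$.

**Assumption 2**

(i) Each knot interval contains at most $Cn/k$ of the $U_i$.

(ii) For some $r>1$, $\max_l\sup_u|\gamma_l(u)-\pi(u)^\top\theta_l|\le Ck^{-r}$.

(iii) For some $\epsilon_0>0$, $cn^{1/(2r+1)}\le k\le n^{1/3-\epsilon_0}$.

**Assumption 2$^*$** Assumption 2 holds and $k\ge n^{1/(2r)+\epsilon_0}$.

**Assumption 3** The matrix $\Gamma=n^{-1}\sum_iV_iV_i^\top$ satisfies $\|\Gamma^{-1}\|\prec1$.

Assumption 2(ii) holds for Hölder functions of order $r$ when the spline order is large enough (Schumaker, 1981). Assumption 2$^*$ can be met whenever $r>3/2$. Assumption 1(ii) lets the conditional density depend on the other responses in any measurable way.

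**Theorem 3.1 (Rates of Convergence).** *Under Assumptions 1–3, for every $\epsilon>0$,*

$$\max_l\|\hat\gamma_l-\gamma_l\|_{L^2[0,1]}=O_p\big(n^\epsilon\sqrt{k/n}\big).$$

*If Assumption 2$^*$ also holds, then*

$$|\hat\rho-\rho|+\|\hat\beta-\beta\|=O_p(n^{\epsilon-1/2}).$$

*If the responses are uniformly bounded and $\|\Gamma^{-1}\|=O_p(1)$, both statements hold with $\epsilon=0$.*

For $k\asymp n^{1/(2r+1)}$, we have $\sqrt{k/n}\asymp n^{-r/(2r+1)}$. This rate cannot be improved even for independent data (Stone, 1982).

**Assumption 4** $P\{\lambda_{\min}(\hat\Omega)\ge1/\log n\}\to1$.

**Theorem 3.2 (Asymptotic Distribution).** *Let Assumptions 1, 2$^*$ and 3 hold, and put*

$$T_n=\sqrt n\,\hat\Omega_+^{-1/2}L^\top(\hat\vartheta-\vartheta).$$

*(i) $T_n$ is tight. Every subsequential limit is a mixture of laws $N(0,\Upsilon)$ with $0\preceq\Upsilon\preceq\mathbf I_s$. In particular,*

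$$\liminf_nP\big(\|T_n\|^2\le\chi^2_{s,1-\alpha}\big)\ge1-\alpha .$$

*(ii) If Assumption 4 also holds, then $T_n\stackrel d\to N(0,\mathbf I_s)$.*

Coordinate vectors $L$ give confidence intervals for $\rho$ and $\beta$. Placing $\pi(u)/\|\pi(u)\|$ in the $l$th spline block gives the interval

$$\hat\gamma_l(u)\pm z_{1-\alpha/2}\|\pi(u)\|(k\hat\Omega_+/n)^{1/2}$$

for $\gamma_l(u)$. The next result gives sufficient conditions for Assumptions 3 and 4.

**Proposition 3.1.** *(i) Let Assumptions 1 and 2 hold. Suppose that $\operatorname{tr}(W^\top W)\ge cn$, and that $\Gamma$ with its first row and column deleted has eigenvalues at least $c$. Then Assumption 3 holds. For uniformly bounded responses, $\|\Gamma^{-1}\|=O_p(1)$.*

*(ii) Let the law $P$ satisfy Assumptions 1, 2$^*$ and 3. Suppose that for each $l\le s$ some law $P_l$ satisfies the model and these assumptions, with the same design and parameter $\vartheta+n^{-1/2}Le_l$, and that $\mathrm{KL}(P\|P_l)=O(1)$. Then Assumption 4 holds under $P$.*

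## 4 Rank score test

### 4.1 Inference on nonvarying coefficients

Consider $H_0:L^\top\vartheta=\vartheta_0$, where $L$ selects $s$ coordinates of $(\rho,\beta)$. Fit the quantile regression under $H_0$. Its optimality conditions provide subgradients $\tilde\psi_i$ of $\ell_\tau$ at the residuals such that

$$\tilde S=n^{-1/2}\sum_iV_i\tilde\psi_i$$

lies in the column space of $L$. These are the centered regression rank scores of Gutenbrunner and Jurečková (1992). Compute $\tilde H$ and $\tilde\Omega_+$ from the restricted fit as in Steps 2 and 3, and define

$$RS_n=\big\|\tilde\Omega_+^{-1/2}L^\top\tilde H^{-1}\tilde S\big\|^2 .$$

**Theorem 4.1.** *Let Assumptions 1, 2$^*$ and 3 hold, and let $L^\top\vartheta=\vartheta_0+t_0/\sqrt n$ for a fixed $t_0\in\mathbb R^s$. Then*

$$RS_n=\|T_n+\hat\Omega_+^{-1/2}t_0\|^2+o_p(1).$$

*Under $H_0$, the chi-square test therefore has asymptotic level at most $\alpha$. If Assumption 4 also holds, then $RS_n\stackrel d\to\chi^2(s)$ under $H_0$.*

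*Remark 2.* Suppose that (2.2) is replaced by $P(\varepsilon_i\le0\mid\varepsilon_j,j\ne i)=\tau$, which includes independent errors. If $\rho=\rho_0$, then $y^*=y-\rho_0Wy$ satisfies (2.2) with lag coefficient zero. Add any instruments to $X_i$, and test that their coefficients and that of $Wy^*$ vanish. Theorem 4.1 applies whenever this regression satisfies its assumptions. Inverting the test gives a confidence set for $\rho$ in the simultaneous model, again without mixing.

### 4.2 Constancy of varying coefficients

To test whether $\gamma_1$ is constant, fix bounded functions $\phi_1,\dots,\phi_s$. Remove $Z_{i1}$ from $Z_i$, and add $Z_{i1}$ and $Z_{i1}\phi_1(U_i),\dots,Z_{i1}\phi_s(U_i)$ to $X_i$. Under constancy the last $s$ coefficients are zero, so Theorem 4.1 applies to the enlarged design.

### 4.3 Finite-sample inference

For nonnegative spillovers, the residual signs are negatively dependent however strongly the responses depend on each other.

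**Theorem 4.2.** *Assume only (2.1), (2.2) and $\rho w_{ij}\ge0$ for all $i,j$. Let $\psi_1^*,\dots,\psi_n^*$ be independent, each with the law of $\psi(\varepsilon_i)$. For all $a_i\ge0$ and every convex $g$,*

$$Eg\Big(\sum_ia_i\psi(\varepsilon_i)\Big)\le Eg\Big(\sum_ia_i\psi_i^*\Big).$$

*For every $a\in\mathbb R^n$ and $x>0$,*

$$P\Big(\Big|\sum_ia_i\psi(\varepsilon_i)\Big|>x\|a\|\Big)\le2e^{-x^2}.$$

Take any $M$ instrument vectors $a$. The parameter values whose residuals satisfy $|\sum_ia_i\psi(\varepsilon_i)|\le\|a\|\sqrt{\log(2M/\alpha)}$ for all of them form a confidence set of level $1-\alpha$, for every $n$. This extends the approach of Chernozhukov, Hansen and Jansson (2009) to dependent signs.

The sign condition cannot be dropped. Take $\tau=1/2$, $w_{ij}=1$ for $i\ne j$, and $y$ centered Gaussian with precision $\mathbf I-\rho W$. The residuals become perfectly correlated as $\rho\downarrow-1$.

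## 5 Illustration

In Examples 1 and 2, Assumption 1(i) holds and $W$ has absolute row sums at most one. We also assume $\lambda_iw_{ij}=\lambda_jw_{ji}$ for some $\lambda_i\in[c,C]$. The row-standardized weights $0.3^{|i-j|}$ of Dai, Li and Tian have these properties and satisfy $\operatorname{tr}(W^\top W)\ge cn$.

*Example 1.* Fix $|\rho|<1$. The Gaussian field with conditional laws $N(\rho d_i+\mu_i-z_\tau\lambda_i^{-1/2},\lambda_i^{-1})$ satisfies (2.2) and Assumption 1. Its precision matrix has eigenvalues in $[c,C]$, so parameter changes of order $n^{-1/2}$ have bounded Kullback–Leibler divergence, as Proposition 3.1(ii) requires. Model (2.2) and Assumption 1 also hold for the Gaussian free field on a box in $\mathbb Z^3$, where $\rho=1$ and correlations are not summable.

*Example 2.* The model is infinite-dimensional at every $\rho\in(-1,1)$. Fix $M_0<M_1$ with $|\rho|M_1+\max_i|\mu_i|+1\le M_0$.

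**Proposition 5.1.** *For each $i$, let $\nu_i^-$ and $\nu_i^+$ be any probability densities on $[-M_1,-M_0]$ and $[M_0,M_1]$, bounded by $C$. There are densities $\phi_i$ on $[-M_1,M_1]$, proportional to $\nu_i^-$ and $\nu_i^+$ on these two intervals, such that*

$$p(y)\propto\prod_i\phi_i(y_i)\exp\Big\{\sum_i\lambda_iy_i\big(\mu_i+\tfrac12\rho d_i\big)\Big\}$$

*satisfies (2.2) and Assumption 1, and each $y_i$ falls in each tail interval with probability at least $c$. Every mixture of these fields over the choice of tails also satisfies (2.2) and Assumption 1.*

Mix equally two such fields whose tails have disjoint supports $E_0$ and $E_1$. Then $P(y_i\in E_0,y_j\in E_1)=0$ for all $i,j$, although each event has probability at least $c$. No mixing coefficient decays, whatever distance is used.

*Example 3.* Let the $y_i$ be independent $N(0,1)$, let $\tau=1/2$, and let $W$ be symmetric. Then

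$$\operatorname{Var}\Big(\sum_i\psi(y_i)d_i\Big)=\Big(\frac14+\frac1{2\pi}\Big)\operatorname{tr}(W^2).$$

The usual sandwich formula keeps only the first term. It understates the variance by the factor $1+2/\pi$, which turns a nominal 5% normal test into one of size about 12.5%.

## 6 Conclusion

Specifying one full conditional quantile can replace weak dependence as the basis for spatial inference. With one-unit regularity conditions it yields the usual rates and pivotal tests. For nonnegative spillovers it yields finite-sample inference with no further condition. We make no efficiency claim, and the results do not cover simultaneous models with random coefficients.

## Appendix: Proofs

Put $m=n/k$ and $\iota=k/(nh)$. Assumption 2 gives

$$\sqrt n\,\iota\le n^{-\epsilon_0},\qquad \sqrt k\,h\le n^{-\epsilon_0/2},\qquad k\iota\le n^{-1/6}.\tag{A.1}$$

The relation $\prec$ is preserved by finite products, and by sums and maxima over polynomially many indices. Also $\max_i|y_i|\prec1$.

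Call an event *negligible* if its probability is $O(n^{-D})$ for every $D$. Every variable placed under an expectation below has $L^t$ norms $\|\cdot\|_t=O(n^C)$. Hence negligible events can be discarded. For nonrandom $B\ge n^{-C}$, $Y\prec B$ is then equivalent to $\|Y\|_t=O(n^\epsilon B)$ for all $t,\epsilon$.

Let $y^{(i)}$ be $y$ with its $i$th coordinate set to zero. For a function $F$ of $y$, write $F^{(i)}=F(y^{(i)})$ and $\Delta_iF=F-F^{(i)}$. Then $F^{(i)}$ and $V_i$ are $\mathcal F_{-i}$-measurable. For $j\ne i$,

$$\varepsilon_j^{(i)}=\varepsilon_j+\rho w_{ji}y_i,\qquad V_j^{(i)}=V_j-w_{ji}y_ie_1 .$$

Put $\psi_j=\psi(\varepsilon_j)$ and $S=n^{-1/2}\sum_j\psi_jV_j$. Define $H,D_{ji},\Sigma$ as in Step 2, using the true $\varepsilon_j$ and $\rho$. Let $A=H^{-1}L$ if $\lambda_{\min}(H)\ge1/n$, and $A=0$ otherwise. Let $\Omega$ be the symmetric part of $A^\top\Sigma A$.

A *cell* $I$ is the set of units in one knot interval. For a vector $a$, let $a_I$ contain its first $p+1$ coordinates and $\sqrt k$ times the coordinates of the splines active on that interval. For $j\in I$ we have $V_j^\top a=\bar V_j^\top a_I$, where $\bar V_j$ has bounded dimension and $\|\bar V_j\|\prec1$. Moreover $\sum_I\|a_I\|^2\le Ck\|a\|^2$. Thus, for any numbers $\xi_j$,

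$$\Big\|\frac1n\sum_j\xi_jV_jV_j^\top\Big\|\prec\frac1m\max_I\sum_{j\in I}|\xi_j|,\qquad \Big\|\frac1{\sqrt n}\sum_j\xi_jV_j\Big\|^2\le\frac Cm\sum_I\Big\|\sum_{j\in I}\xi_j\bar V_j\Big\|^2.\tag{A.2}$$

We have $\|\Gamma\|\prec1$ and $\|V_j\|\prec\sqrt k$. We also use Schur's bound $\sum_{i,j}|w_{ji}x_ix_j'|\le C\|x\|\|x'\|$.

**Lemma A.1.** *Let $\varepsilon_j'=y_j-\rho'd_j-\mu_j'$, with $\rho'$ bounded and $\rho',\mu_j'$ nonrandom. For nonrandom functions $\phi_j:\mathbb R\to[0,M]$ and integers $t\ge1$,*

$$\Big\|\sum_j\phi_j(\varepsilon'_j)\Big\|_t\le C\Big(\sum_j\int\phi_j+tM\Big),$$

*where $C$ does not depend on $t$.*

**Proof.** Partition the units into $Q$ classes so as to minimize the total weight $|w_{ij}|+|w_{ji}|$ within classes. Moving one unit cannot reduce this total, so each unit has at most a fraction $1/Q$ of its weight in its own class. Take a large constant $Q$. For every subset $J$ of a class, $\rho'W_{JJ}$ then has absolute row sums at most $1/2$. Hence $|\det(\mathbf I-\rho'W_{JJ})|\ge2^{-|J|}$.

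The density of $y_j$ given any subset of the other responses is an average of full conditional densities, so it is at most $C$. By successive conditioning, the density of $y_J$ given the remaining responses is at most $C^{|J|}$. Therefore

$$E\prod_{j\in J}\phi_j(\varepsilon_j')\le\prod_{j\in J}\Big(2C\int\phi_j\Big).$$

Expand the $t$th power of the sum over one class, and bound repeated factors by $M$. There are at most $\binom tl t^{t-l}$ partitions of $t$ factors into $l$ groups. The $t$th moment is thus at most $(2C\sum_j\int\phi_j+tM)^t$. Summing the norms over classes completes the proof. $\square$

Define $N_{ji}=|\Delta_i\Psi(\varepsilon_j/b)|+|\Delta_i\kappa(\varepsilon_j/h)|$, so that $N_{ii}\le C$. If $j\ne i$ and $|\rho y_i|\le n^\epsilon$, the two terms are at most

$$\frac Cg\int_{|x|\le n^\epsilon|w_{ji}|}1\{|\varepsilon_j+x|\le g\}\,dx,\qquad g=b,\ h .$$

As a function of $\varepsilon_j$, this is bounded by $C\min(1,n^\epsilon|w_{ji}|/g)$ and has integral at most $Cn^\epsilon|w_{ji}|$. Likewise, outside a negligible event, $|\Delta_i\psi(\varepsilon_j')|\le1\{|\varepsilon_j'|\le n^\epsilon|w_{ji}|\}$. Lemma A.1 gives

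$$\sum_j\big(|\Delta_i\psi(\varepsilon_j')|+N_{ji}\big)\prec1,\qquad \sum_{j\in I}\sum_iN_{ji}\prec m,\qquad \sum_{j\in I}1\{|\varepsilon_j'|\le x\}\prec mx+1.\tag{A.3}$$

**Lemma A.2.** *Let $F=\sum_i\xi_i(y)$. Suppose that, for nonrandom $B$ and $\Lambda$,*

$$\sum_i\{E(\xi_i\mid\mathcal F_{-i})\}_+\prec B,\qquad\sum_i|\xi_i|\prec\Lambda,\qquad\max_i|\Delta_iF|\prec1.$$

*Then $F_+\prec B+\sqrt\Lambda+1$.*

**Proof.** Denote the three left-hand sides by $Y_1,Y_2,Y_3$. Write $F_+^{t+1}=\sum_i\xi_iF_+^t$. In the $i$th term, add and subtract the $\mathcal F_{-i}$-measurable variable $(F_+^{(i)})^t$. This gives

$$EF_+^{t+1}\le tE\{Y_2Y_3(F_++Y_3)^{t-1}\}+E\{Y_1(F_++Y_3)^t\}.$$

Put $x=\|F_+\|_{t+1}$. By Hölder's inequality, either $x\le\|Y_3\|_{t+1}$ or $x^2\le C_t(\|Y_2Y_3\|_{t+1}+x\|Y_1\|_{t+1})$. The claim follows. $\square$

**Lemma A.3.** *We have $\|S\|\prec\sqrt k$. Outside a negligible event,*

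$$c\Gamma-n^{-c}\mathbf I\preceq H\preceq C\Gamma+n^{-c}\mathbf I.$$

*In particular, $\|H\|+\|H^{-1}\|\prec1$.*

**Proof.** Apply Lemma A.2 and (A.3) to the coordinates of $\pm\sum_{j\in I}\psi_j\bar V_j$, with $B=0$ and $\Lambda=m$. Each is $\prec\sqrt m$, so (A.2) bounds $S$.

For a unit vector $e$ and $j\in I$, take $\xi_j=h\{c-\kappa_h(\varepsilon_j)\}(\bar V_j^\top e)^2$. Its conditional mean is nonpositive by Assumption 1(ii). By (A.3), Lemma A.2 applies with $\Lambda=mh$ and gives $F_+\prec\sqrt{mh}$. A grid of mesh $n^{-2}$ makes this uniform in $e$, whose dimension is bounded. Summing over cells gives $\{\lambda_{\max}(c\Gamma-H)\}_+\prec(mh)^{-1/2}$. The upper bound follows in the same way from $\kappa_h(\varepsilon_j)-C$. $\square$

Let $R_j=y_j-V_j^\top\vartheta-\varepsilon_j$ be the nonrandom approximation error, and put $B_n=n^{-1/2}\sum_j\kappa_h(\varepsilon_j)V_jR_j$. By Cauchy–Schwarz,

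$$\|B_n\|\le C\sqrt n\,k^{-r}\Big\{\|H\|\,\frac1n\sum_j\kappa_h(\varepsilon_j)\Big\}^{1/2}\prec\sqrt n\,k^{-r}\le C\sqrt k.\tag{A.4}$$

**Lemma A.4.** *Let $\bar\delta=n^{\epsilon_0/4}\sqrt{k/n}$. Simultaneously for all $\|\delta\|\le\bar\delta$ and all subgradients $\psi_j^\delta$ of $\ell_\tau$ at $y_j-V_j^\top(\vartheta+\delta)$,*

$$\Big\|n^{-1/2}\sum_jV_j\psi_j^\delta-S-B_n+\sqrt nH\delta\Big\|\prec n^{-c}.$$

**Proof.** Fix a cell $I$ and a value of $\delta_I$. Put

$$v_j=V_j^\top\delta-R_j,\qquad \xi_j=\psi(\varepsilon_j-v_j)-\psi_j+\kappa_h(\varepsilon_j)v_j,\qquad \eta_I=\|\delta_I\|+\sqrt{k/n}.$$

Then $v_j$ is $\mathcal F_{-j}$-measurable and $|v_j|\prec\eta_I\le h$. Assumption 1(ii) gives $|E(\xi_j\mid\mathcal F_{-j})|\prec\eta_Ih$. By (A.3), $\sum_{j\in I}|\xi_j|\prec m\eta_I$.

The variable $\varepsilon_j-v_j$ has the form $\varepsilon_j'$ of Lemma A.1, and $|\Delta_iv_j|\prec\eta_I|w_{ji}|$. Thus (A.3) also gives

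$$\Big\|\Delta_i\sum_{j\in I}\xi_j\bar V_j\Big\|\prec1+\eta_I/h\le2 .$$

Applying Lemma A.2 to both signs of each coordinate yields

$$\Big\|\sum_{j\in I}\xi_j\bar V_j\Big\|\prec m\eta_Ih+\sqrt{m\eta_I}.$$

This holds simultaneously on a grid of mesh $n^{-2}$ for $\delta_I$. Replacing $\delta_I$ by a nearest grid point, or changing subgradients, alters a sign term only if the grid residual is at most $1/n$ in absolute value. By (A.3), the number of such terms is $\prec1$. The kernel terms change by a total $\prec1$. So the bound holds for all $\delta_I$ and all subgradients.

Finally, $\sum_I\eta_I^2\le Ck\bar\delta^2$. By (A.2), the remainder is

$$\prec\sqrt n\,h\bar\delta+\sqrt{k\bar\delta}=n^{\epsilon_0/4}\sqrt k\,h+n^{\epsilon_0/8}(k^3/n)^{1/4}=O(n^{-c}).\qquad\square$$

**Lemma A.5.** *The following bounds hold.*

*(i) $\|\Sigma\|\prec1$.*

*(ii) $\|\Delta_lH\|+\|\Delta_l\Sigma\|+\|\Delta_lA\|+\|\Delta_l\Omega\|\prec\iota$.*

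*(iii) $\sum_l\|\Delta_lA\|^2\prec n\iota^2/k$.*

*(iv) If $\|\check\vartheta-\vartheta\|\prec\sqrt{k/n}$, the matrices computed from $\check\vartheta$ satisfy*

$$\|\check H-H\|+\|\check\Sigma-\Sigma\|+\|\check\Omega-\Omega\|\prec n^{-c}.$$

**Proof.** (i) For unit vectors $a,a'$, the part of $a^\top\Sigma a'$ containing $D_{ji}$ is bounded by

$$\frac1n\sum_{i,j}N_{ji}|a^\top V_i|\big(|a'^\top V_j|+|w_{ji}y_i|\big).$$

Cauchy–Schwarz with weights $N_{ji}$, followed by (A.2) and (A.3), shows that this is $\prec1$ uniformly in $a,a'$. The other parts are controlled by $\|\Gamma\|\prec1$ and Schur's bound.

(ii) We have $\|\Delta_lH\|\prec\iota\sum_j(N_{jl}+|w_{jl}|)\prec\iota$.

In $n\Sigma$, each diagonal term has norm $\prec k$. The $(i,j)$ term has norm $\prec k|w_{ji}|/b$, both at $y$ and at $y^{(l)}$. The changes are bounded as follows.

- Terms with $i=l$ or $j=l$ contribute $\prec k/b$.
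- Changes in the factors $\psi_i,\psi_j$ contribute $\prec(k/b)\sum_i|\Delta_l\psi_i|\prec k/b$.
- Changes in the regressors contribute $\prec(k/b)\sum_{i,j}|w_{ji}|(|w_{il}|+|w_{jl}|)+k\prec k/b$.
- Since $\kappa$ is Lipschitz, $|\Delta_lD_{ji}|\prec|w_{ji}w_{jl}|/b^2$ for $l\ne i,j$. These changes contribute $\prec k/b^2$.

As $b^2=h$, we obtain $\|\Delta_l\Sigma\|\prec\iota$. The remaining bounds follow from (i), Lemma A.3 and the identity $\Delta_lA=-(H^{(l)})^{-1}(\Delta_lH)A$, valid outside a negligible event.

(iii) The same identity gives

$$\|\Delta_lA\|\prec\frac{\sqrt k}{nh}\Big(1+\sum_jN_{jl}\|A^\top V_j\|\Big).$$

Square this and apply Cauchy–Schwarz, using $\sum_jN_{jl}\prec1$. By (A.2) and (A.3), $\sum_{j,l}N_{jl}\|A^\top V_j\|^2\prec n$. The sum over $l$ is therefore $\prec k/(nh^2)=n\iota^2/k$.

(iv) Put $\eta=k/\sqrt n$, so that $\eta/h=\sqrt n\iota$. The residuals and the lag coefficient change by $\prec\eta$. Thus

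$$|\kappa_h(\check\varepsilon_j)-\kappa_h(\varepsilon_j)|\prec\eta h^{-2}1\{|\varepsilon_j|\le2h\},\qquad|\check D_{ji}-D_{ji}|\prec|w_{ji}|\eta/b^2.$$

By (A.2), (A.3) and Schur's bound, these changes contribute $\prec\eta/h$. A sign changes only if $|\varepsilon_j|\le n^\epsilon\eta$. By the same three bounds, sign changes contribute $\prec\sqrt\eta/b=\sqrt{\eta/h}$. Now use (A.1). $\square$

The next lemma is an approximate Gaussian integration by parts formula with a random variance.

**Lemma A.6.** *Let $\zeta(y)\in\mathbb R^s$ and $\Phi(y)\in\mathbb R$ be bounded by a power of $\log n$, with $\|\Delta_i\zeta\|+|\Delta_i\Phi|\prec\iota$. Put $T=\zeta^\top A^\top S$. If $g,g',g''$ are bounded, then*

$$\big|E[\Phi\{Tg(T)-\zeta^\top\Omega\zeta\,g'(T)\}]\big|\le Cn^{-c}\big(1+E\|A^\top S\|\big).$$

**Proof.** Put $a=A\zeta$ and $x_i=n^{-1/2}a^\top V_i$. Then $T=\sum_i\psi_ix_i$, $\sum_ix_i^2\prec1$ and $\|\Delta_ia\|\prec\iota$. Define the $\mathcal F_{-i}$-measurable variables

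$$S_{-i}=n^{-1/2}\sum_{j\ne i}\psi_j^{(i)}V_j^{(i)},\qquad T_i=a^{(i)\top}S_{-i},\qquad x_i^*=n^{-1/2}a^{(i)\top}V_i .$$

By (A.3), $\|S-S_{-i}\|\prec\sqrt{k/n}$. Since $\sqrt k\,\iota\le\sqrt{k/n}$, also $|T-T_i|\prec\sqrt{k/n}$.

*Step 1: conditional centering.* By (2.2), $E\{\psi_ix_i^*\Phi^{(i)}g(T_i)\}=0$. Hence

$$E\{\Phi Tg(T)\}=\sum_iE\,\psi_i\Big[(x_i-x_i^*)\Phi^{(i)}g(T_i)+x_i(\Delta_i\Phi)g(T_i)+x_i\Phi\{g(T)-g(T_i)\}\Big].$$

Use $\Delta_ia=(\Delta_iA)\zeta^{(i)}+A\Delta_i\zeta$. Lemma A.5(iii) and Cauchy–Schwarz give

$$\sum_i\big(|x_i-x_i^*|+|x_i\Delta_i\Phi|\big)\prec\sqrt n\,\iota,\qquad\sum_i|x_i|\,|(\Delta_ia)^\top S_{-i}|\prec\sqrt n\,\iota\,(1+\|A^\top S\|).$$

Now $T-T_i=a^\top(S-S_{-i})+(\Delta_ia)^\top S_{-i}$. The Taylor remainder is controlled by $\sum_i|x_i|(T-T_i)^2\prec k/\sqrt n$. Up to the stated error, therefore,

$$E\{\Phi Tg(T)\}=E\{\Phi g'(T)\,a^\top\Sigma^\circ a\},\qquad \Sigma^\circ=n^{-1/2}\sum_i\psi_iV_i(S-S_{-i})^\top .$$

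The matrix $\Sigma^\circ$ equals $\Sigma$ with $D_{ji}$ replaced by $\Delta_i\psi_j$.

*Step 2: smoothing.* For dense $W$, $\Sigma^\circ$ need not be close to $\Sigma$, so we compare them inside the expectation. Put $\chi(x)=1\{x>0\}-\Psi(x/b)$ and $\chi_{ji}=\Delta_i\chi(\varepsilon_j)$. We must bound

$$E\Big\{\Phi g'(T)\,\frac1n\sum_{i\ne j}\psi_i(a^\top V_i)(a^\top V_j^{(i)})\chi_{ji}\Big\}.\tag{A.5}$$

In the $(i,j)$ term, replace $\Phi g'(T)$ by $G_j=\Phi^{(j)}g'(T_j)$ and then $a$ by $a^{(j)}$. Since $\sum_j|\chi_{ji}|\prec1$, the total errors are $\prec k/\sqrt n$ and $\prec k\iota$, respectively. The term becomes

$$G_j\,\alpha'_{ij}\,\chi_{ji}\,\psi_i\,\big(\alpha_{ij}+n^{-1/2}a_1^{(j)}w_{ij}y_j\big),$$

where $\alpha_{ij}=n^{-1/2}a^{(j)\top}V_i^{(j)}$ and $\alpha'_{ij}=n^{-1/2}a^{(j)\top}V_j^{(i)}$ are $\mathcal F_{-j}$-measurable. With $z_i=|x_i|+n^{-1/2}$, we have $|\alpha_{ij}|\prec z_i$, $|\alpha'_{ij}|\prec z_j$ and $\sum_iz_i^2\prec1$.

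The function $\chi$ is supported on $[-b,b]$ and has total variation two. Its argument in $\chi_{ji}$ is shifted by the $\mathcal F_{-j}$-measurable amount $v=\rho w_{ji}y_i$. Thus

$$E(|\chi_{ji}|\mid\mathcal F_{-j})\le C\min(b,|v|).\tag{A.6}$$

If $b+|v|\le c$ and $f_j$ is the conditional density of $\varepsilon_j$, then also

$$|E(\chi_{ji}\mid\mathcal F_{-j})|=\Big|\int\chi(x)\{f_j(x)-f_j(x-v)\}\,dx\Big|\le Cb|v|.\tag{A.7}$$

In each estimate below, we first bound $|y_j|$ by $n^\epsilon$ and then condition on $\mathcal F_{-j}$. Only after that do we bound $\alpha_{ij},\alpha'_{ij}$ by $z_i,z_j$. Factors $n^{C\epsilon}$ are suppressed.

Call a pair *strong* if $|w_{ij}|+|w_{ji}|>\sqrt b$. Each unit lies in at most $C/\sqrt b$ strong pairs. By (A.6), these pairs contribute at most $bE\sum_{\rm strong}z_iz_j=O(\sqrt b)$.

For the other pairs there are three contributions.

- Deleting the part containing $w_{ij}y_j$ costs at most $\sqrt b\,E\sum_{i,j}|w_{ji}|z_iz_j=O(\sqrt b)$.
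- Next replace $\psi_i$ by $\psi_i^{(j)}$. Their difference is bounded by the $\mathcal F_{-j}$-measurable indicator of $|\varepsilon_i^{(j)}|\le Cn^\epsilon\sqrt b$. Outside a negligible event, this inequality implies $|\varepsilon_i|\le2Cn^\epsilon\sqrt b$. By (A.6), Schur's bound, (A.2) and (A.3), the cost is at most
$$E\sum_{i,j}|w_{ji}|z_iz_j1\{|\varepsilon_i|\le2Cn^\epsilon\sqrt b\}=O(b^{1/4}).$$
- All remaining factors other than $\chi_{ji}$ are $\mathcal F_{-j}$-measurable. By (A.7), their contribution is $O(b)$.

Thus (A.5) is $O(n^{-c})$. Since $a^\top\Sigma a=\zeta^\top\Omega\zeta$, the proof is complete. $\square$

**Lemma A.7.** *Put $T^*=\Omega_+^{-1/2}A^\top S$ and $\Upsilon_n=\Omega_+^{-1/2}\Omega\,\Omega_+^{-1/2}$. Then $(T^*,\Upsilon_n)$ is tight. In every subsequential limit $(T_\infty,\Upsilon)$, we have $0\preceq\Upsilon\preceq\mathbf I_s$ and $T_\infty\mid\Upsilon\sim N(0,\Upsilon)$.*

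**Proof.** In Lemma A.6 take $\Phi=1$, $\zeta=e_l$ and $g(x)=x/\sqrt{1+x^2}$. Since $xg(x)\ge|x|-1$ and $\|\Omega\|\prec1$, summing over $l$ gives $E\|A^\top S\|=O(n^\epsilon)$ for every $\epsilon$. The error in Lemma A.6 therefore tends to zero.

The matrices $\Omega_+^{-1/2}$ and $\Upsilon_n$ are Lipschitz spectral functions of $\Omega$, with constants polynomial in $\log n$. By Lemma A.5, we may take $\zeta=\Omega_+^{-1/2}e$ and $\Phi=\phi(\Upsilon_n)$ for any fixed vector $e$ and bounded Lipschitz $\phi$. As $\|\Upsilon_n\|\le1$, the same $g$ with $\Phi=1$ gives $E\|T^*\|=O(1)$. This proves tightness.

Pass to a subsequential limit with $g$ smooth and compactly supported. Given $\Upsilon$, the law $\mu$ of $e^\top T_\infty$ satisfies $x\mu+v\mu'=0$ in the sense of distributions, where $v=e^\top\Upsilon e$. A probability solution exists only for $v\ge0$, and it is $N(0,v)$. Apply this to all rational $e$. $\square$

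### 1 Proof of Theorem 3.1

On $\|\delta\|=\bar\delta$, Lemmas A.3 and A.4 and (A.4) give

$$\delta^\top n^{-1/2}\sum_jV_j\psi_j^\delta\le\bar\delta\big(n^\epsilon\sqrt k-n^{-\epsilon}\sqrt n\,\bar\delta\big)<0$$

outside a negligible event, for small $\epsilon$. By convexity, every minimizer lies inside this sphere. At a minimizer some subgradient of the objective vanishes, so

$$\big\|\sqrt n(\hat\vartheta-\vartheta)-H^{-1}(S+B_n)\big\|\prec n^{-c}.\tag{A.8}$$

Hence $\|\hat\vartheta-\vartheta\|\prec\sqrt{k/n}$. Since $\|\sqrt k\,\pi^\top a\|_{L^2}\le C\|a\|$, the first claim follows.

Under Assumption 2$^*$, $\|B_n\|\prec n^{-c}$, and therefore

$$\sqrt nL^\top(\hat\vartheta-\vartheta)=\Omega_+^{1/2}T^*+O_p(n^{-c}).\tag{A.9}$$

Lemma A.7 and $\|\Omega\|\prec1$ give the second claim.

Now let the responses be bounded and $\|\Gamma^{-1}\|=O_p(1)$. Then (A.2) holds with constants in place of $\prec$, and Lemma A.3 gives $\|H\|+\|H^{-1}\|=O_p(1)$. By (A.4), $\|B_n\|=O_p(\sqrt k)$. Since $E|\Delta_i\psi_j|\le C|w_{ji}|$ for $j\ne i$,

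$$E\|S\|^2=n^{-1/2}\sum_iE\{\psi_iV_i^\top(S-S_{-i})\}\le Ck.$$

Finally, apply Lemma A.1 with $t=\lceil\log n\rceil$ and use Markov's inequality. With probability tending to one, $\sum_{j\in I}\sum_i(N_{ji}+N_{ij})\le Cm$ for every cell. The proof of Lemma A.5(i) then gives $\|\Sigma\|=O_p(1)$. Substituting these bounds in (A.8) and (A.9) removes the factor $n^\epsilon$. $\square$

### 2 Proof of Theorem 3.2

By Lemma A.5(iv), $\|\hat\Omega-\Omega\|\prec n^{-c}$. Together with (A.9), this gives $T_n=T^*+o_p(1)$. It also gives

$$\hat\Upsilon:=\hat\Omega_+^{-1/2}\hat\Omega\,\hat\Omega_+^{-1/2}=\Upsilon_n+o_p(1).$$

Part (i) follows from Lemma A.7. Under Assumption 4, $\hat\Upsilon=\mathbf I_s$ with probability tending to one, which proves (ii). $\square$

### 3 Proof of Proposition 3.1

(i) Let $M$ project onto the orthogonal complement of the exogenous design columns. Then $\|MW\|\le C$ and $\operatorname{tr}(W^\top MW)\ge cn-Ck$. So, for some $c_1>0$, $MW$ has at least $c_1n$ singular values exceeding $c_1$. Let $P_1$ project onto the corresponding right singular space.

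The joint density of $y$ is at most $C^n$. For $R\ge1\ge x$, comparison of ball volumes gives

$$P\big(\|y\|\le R\sqrt n,\ \|P_1y\|\le x\sqrt n\big)\le(CR)^nx^{c_1n}.$$

For $x=(2CR)^{-1/c_1}$ this is $2^{-n}$. Take $R=n^\epsilon$, or a constant $R$ for bounded responses. We obtain a lower bound $c_1^2x^2$ on the Schur complement $n^{-1}\|MWy\|^2$ of $\Gamma$. Block inversion proves both claims.

(ii) An eigenvalue of $\hat\Omega$ at or below $-1/\log n$ gives an eigenvalue $-1$ of $\hat\Upsilon$. By Lemma A.7, this has probability tending to zero.

Let $\mathcal E$ be the event that $\hat\Omega$ has an eigenvalue of modulus below $1/\log n$, and let $v$ be a corresponding unit eigenvector. Tightness of $T_n$ gives

$$1_{\mathcal E}\sqrt n\,v^\top L^\top(\hat\vartheta-\vartheta)\to0\ \text{ under }P,\qquad 1_{\mathcal E}\{\sqrt n\,v^\top L^\top(\hat\vartheta-\vartheta)-v_l\}\to0\ \text{ under }P_l,$$

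in probability. Bounded divergence makes $P$ contiguous to $P_l$, so the second limit also holds under $P$. Thus $1_{\mathcal E}v_l\to0$ for every $l$. Since $\|v\|=1$, we conclude that $P(\mathcal E)\to0$. $\square$

### 4 Proof of Theorem 4.1

The restricted estimation error $\tilde\delta$ lies in the affine space $L^\top\delta=-t_0/\sqrt n$. Repeat the convexity argument in this space, on the sphere of radius $\bar\delta/2$ about $\delta_0=-Lt_0/\sqrt n$. Lemma A.4 then gives

$$\|\tilde S-S-B_n+\sqrt nH\tilde\delta\|\prec n^{-c}.$$

Since $(\tilde\delta-\delta_0)^\top\tilde S=0$, it follows that $\|\tilde\delta\|\prec\sqrt{k/n}$. Multiplying by $L^\top H^{-1}$ gives

$$L^\top H^{-1}\tilde S=A^\top S+t_0+O_p(n^{-c}).$$

Because $\tilde S$ lies in the column space of $L$ and $\|H\|\prec1$, we have $\|\tilde S\|=O_p(n^\epsilon)$ for every $\epsilon$. By Lemma A.5(iv), replacing $H$ by $\tilde H$ and $\tilde\Omega$ by $\hat\Omega$ costs $O_p(n^{-c})$. The result follows from (A.9) and Theorem 3.2. $\square$

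### 5 Proof of Theorem 4.2

We replace the signs by independent copies one at a time, as in comparison theorems for negative association (Shao, 2000). Take the copies independent of $y$. At step $i$, let $R$ be the weighted sum of the other signs, some of which have already been replaced.

Condition on $\mathcal F_{-i}$ and on the copies already used. As functions of $y_i$, the indicator $1\{\varepsilon_i>0\}$ is nondecreasing and $R$ is nonincreasing, because $\rho w_{ji}\ge0$. By convexity,

$$G(R)=g(R+a_i\tau)-g(R+a_i(\tau-1))$$

is nondecreasing in $R$. Chebyshev's association inequality and (2.2) give

$$E[1\{\varepsilon_i>0\}G(R)]\le(1-\tau)EG(R).$$

This is the inequality $Eg(R+a_i\psi_i)\le Eg(R+a_i\psi_i^*)$, and the first claim follows.

For general $a$, split it into positive and negative parts. Cauchy–Schwarz, the first claim and Hoeffding's lemma give

$$E\exp\Big(\lambda\sum_ia_i\psi_i\Big)\le\exp(\lambda^2\|a\|^2/4)$$

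for all real $\lambda$. Chernoff's bound completes the proof. $\square$

### 6 Proof of Proposition 5.1

The conditional density of $y_i$ is proportional to $\phi_i(t)e^{\lambda_itx}$, where $x=\mu_i+\rho d_i$ satisfies $|x|\le M_0-1$. Drop the index $i$. It suffices to make

$$F_\phi(x)=\int\psi(t-x)\phi(t)e^{\lambda tx}\,dt$$

vanish on $J=[-M_0,M_0]$. At continuity points of $\phi$,

$$F_\phi'(x)=\lambda xF_\phi(x)+e^{\lambda x^2}\{\mathcal K\phi(x)-\phi(x)\},\qquad\mathcal K\phi(x)=\lambda\int\ell_\tau(t-x)e^{\lambda x(t-x)}\phi(t)\,dt .$$

For the density $\phi_0$ of $N(-z_\tau\lambda^{-1/2},\lambda^{-1})$ we have $F_{\phi_0}\equiv0$, and hence $\mathcal K\phi_0=\phi_0$. Let $\mathcal K_J$ be $\mathcal K$ with integration restricted to $J$. Then $\mathcal K_J\phi_0\le(1-c)\phi_0$ on $J$, uniformly in $\lambda\in[c,C]$. So $\mathcal K_J$ is a positive strict contraction for the norm $\sup_J|\phi|/\phi_0$. Define

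$$\phi^\pm=\nu^\pm+1_J\sum_{l\ge0}\mathcal K_J^l\,\mathcal K\nu^\pm .$$

On $J$, these functions satisfy $\phi^\pm=\mathcal K\phi^\pm$. They are Lipschitz there, and are bounded above and away from zero. It follows that $F_{\phi^\pm}(x)=F_{\phi^\pm}(0)e^{\lambda x^2/2}$ on $J$.

All the mass of $\phi^+$ lies above $-M_0$, so $F_{\phi^+}(-M_0)\ge c$. Similarly $F_{\phi^-}(M_0)\le-c$. Hence

$$\phi\propto|F_{\phi^-}(0)|\,\phi^++F_{\phi^+}(0)\,\phi^-$$

has $F_\phi=0$ on $J$, and both weights lie in $[c,C]$. This proves (2.2), Assumption 1 and the tail bound.

The conditional densities of a mixture are averages of the conditional densities of its components. All components have the same conditional quantile, so (2.2) and Assumption 1 are preserved. $\square$
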